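# Convergence of a spectral conjugate gradient method for convex constrained monotone equations without a solvability assumption

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shi proved that a spectral conjugate gradient projection method for the monotone equation $F(x)=0$, $x\in\Omega$, satisfies $\liminf_k\|F(x_k)\|=0$ when $F$ is Lipschitz continuous and a solution exists. We remove the existence assumption without changing the method. If $F$ is monotone and uniformly continuous on $\mathbb R^n$, the conclusion holds whenever $\inf_{u\in\Omega}W(u)\|F(u)\|=0$, where $W(u)\leqslant 2+\|u\|$ is an explicit weight that depends on the distance from $u$ to the boundary. If $F$ is also Lipschitz continuous, we bound the cumulative squared residual from above and below by that of the alternating resolvent–projection iteration. This gives, for every closed convex $\Omega$, a necessary and sufficient condition for the residual to tend to zero in mean square. Examples show that the order of $W$ is optimal at bounded distance from the boundary, and that uniform continuity cannot be replaced by local Lipschitz continuity.

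**KEYWORDS:** nonlinear monotone equations, spectral conjugate gradient method, projection method, empty solution set, global convergence

**MSC2010:** 90C30 65K05 47H05

## INTRODUCTION

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0,\qquad\forall\,x,y\in\mathbb R^n. \tag{2}$$

Its solution set $S$ may be empty even though $\|F\|$ takes arbitrarily small values on $\Omega$. The gradient of the logistic loss for strictly separable data, with $\Omega=\mathbb R^n$, is a familiar example. Solvers stop on a small residual, so it matters whether they reach one in this situation.

Two lines of earlier work are relevant. The first concerns derivative-free methods built on the hyperplane projection of Solodov and Svaiter [2]. Zhang and Zhou [3] combined this projection with spectral gradient directions, and Yu et al [4] and Liu and Li [5] treated convex constraints. Shi [1] used a spectral modification of the RMIL direction [6] and proved that $\liminf_k\|F(x_k)\|=0$ if $F$ is Lipschitz continuous and $S\neq\emptyset$. Ibrahim et al [7] and Hamiss et al [8] dispensed with Lipschitz continuity for other directions. Yoon et al [9] obtained rates for the unconstrained projection step under Hölder and $(L_0,L_1)$-Lipschitz continuity. These analyses rest on the decrease of the distance to a solution, so they require one to exist.

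The second line allows inconsistent problems, but concerns the iteration of one fixed nonexpansive map. Pazy [10] and Baillon, Bruck and Reich [11] identified the asymptotic displacement of such iterations. Moursi [12] and Bauschke and Moursi [13] studied forward–backward maps and compositions. For $\Omega=\mathbb R^n$, this theory shows that the exact proximal point method drives the residual to zero if and only if $\inf\|F\|=0$. It does not apply to a method with memory and a line search. Moreover, under constraints a small displacement does not imply a small residual, because $F$ can be balanced by a normal vector of $\Omega$.

In this paper we analyze the method of [1] without assuming $S\neq\emptyset$. Theorem 1 extends the theorem of [1] to monotone, uniformly continuous mappings that satisfy a weighted form of the necessary condition $\inf_\Omega\|F\|=0$. For monotone Lipschitz mappings, Theorem 2 characterizes mean-square convergence of the residual on every $\Omega$, in terms of $F$ and $\Omega$ alone. To our knowledge, neither result was known for this class of methods. The main tool is a comparison of two arbitrary projection sequences, which replaces the comparison with a solution.

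We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $F_k=F(x_k)$.

## ALGORITHM

The direction in [1] is $d_0=-F_0$ and, for $k\geqslant1$,

$$d_k=-\Big(1+\beta_k\frac{F_k^{\mathrm T}d_{k-1}}{\|F_k\|^2}\Big)F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{F_k^{\mathrm T}(F_k-F_{k-1})}{\|d_{k-1}\|^2}. \tag{3}$$

**Algorithm 1** (Shi [1])

**Step 1:** Take $x_0\in\Omega$ and $\rho,\sigma\in(0,1)$, and put $k=0$.

**Step 2:** Stop if $F_k=0$. Otherwise compute $d_k$ from (3).

**Step 3:** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$ such that

$$-F(x_k+\alpha_kd_k)^{\mathrm T}d_k\geqslant\sigma\alpha_k\|d_k\|^2. \tag{4}$$

**Step 4:** With $v_k=F(z_k)$ and $s_k=x_k-z_k$, put

$$\lambda_k=v_k^{\mathrm T}s_k/\|v_k\|^2,\qquad x_{k+1}=P_\Omega[x_k-\lambda_kv_k].$$

**Step 5:** Increase $k$ by one and return to Step 2.

A run that stops has solved (1), so we consider only runs that do not stop.

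**Remark 1** By (3), $d_k+F_k$ equals $\beta_k$ times the component of $d_{k-1}$ orthogonal to $F_k$. Hence $F_k^{\mathrm T}d_k=-\|F_k\|^2$ and $\|d_k\|\geqslant\|F_k\|$ for all $k$, and

$$\|d_k\|^2\leqslant\Big(1+\frac{\|F_k-F_{k-1}\|^2}{\|d_{k-1}\|^2}\Big)\|F_k\|^2,\qquad k\geqslant1. \tag{5}$$

Since $F$ is continuous, (4) holds for all small step-sizes, so Step 3 is well defined.

**Remark 2** Inequality (4) says that $v_k^{\mathrm T}s_k\geqslant\sigma\|s_k\|^2$. Therefore

$$\|v_k\|\geqslant\sigma\|s_k\|>0,\qquad 0<\lambda_k\leqslant1/\sigma,\qquad \|x_{k+1}-x_k\|\leqslant\lambda_k\|v_k\|\leqslant\|s_k\|\leqslant\|d_k\|. \tag{6}$$

In particular, the additional stopping test $F(z_k)=0$ of [1] is never met, and we have omitted it.

## GLOBAL CONVERGENCE

For $u\in\Omega$, let $r(u)=\operatorname{dist}(u,\mathbb R^n\setminus\Omega)$, and define

$$W(u)=1+\min\left\{\frac{1+\|u\|}{\sqrt{1+r(u)}},\ \Big(\frac{1+\|u\|}{1+r(u)}\Big)^2\right\}.$$

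If $\Omega=\mathbb R^n$, then $r\equiv\infty$ and $W\equiv1$.

**Assumption A** (i) $F$ is monotone and uniformly continuous on $\mathbb R^n$. (ii) $\inf_{u\in\Omega}W(u)\|F(u)\|=0$.

Part (i) covers monotone mappings that are Lipschitz or Hölder continuous. Part (ii) holds in each of the following cases:

- **(a)** $S\neq\emptyset$, as assumed in [1].
- **(b)** There are $u_j\in\Omega$ with $(1+\|u_j\|)\|F(u_j)\|\to0$. This is the weight introduced by Cerami [14] in critical point theory.
- **(c)** There are $c>0$ and $u_j\in\Omega$ with $\|u_j\|\to\infty$, $r(u_j)\geqslant c\|u_j\|$ and $F(u_j)\to0$.
- **(d)** $\Omega=\mathbb R^n$ and $\inf\|F\|=0$.

The first lemma adapts the usual backtracking estimate, as in [1], to uniformly continuous mappings.

**Lemma 1** *Suppose that either $F$ is Lipschitz continuous with constant $L$, or $F$ is uniformly continuous and $\mu=\inf_k\|F_k\|>0$. Then there are $\ell\in(0,1)$ and $b\geqslant1$ such that*

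$$\lambda_k\geqslant\ell,\qquad b^{-1}\|F_k\|\leqslant\|v_k\|\leqslant b\|F_k\|,\qquad\forall\,k\geqslant0. \tag{7}$$

*In the first case, $\ell$ and $b$ depend only on $L$, $\rho$ and $\sigma$.*

*Proof:* In the first case, put $\kappa=(1+L^2)^{1/2}$ and $\eta=0$. Then $\|d_k\|\leqslant\kappa\|F_k\|$ by (5) and (6).

In the second case, dividing a segment into short pieces shows that for every $\eta>0$ there is $L_\eta$ with

$$\|F(x)-F(y)\|\leqslant L_\eta\|x-y\|+\eta,\qquad\forall\,x,y\in\mathbb R^n.$$

Take $\eta=\mu$. By (6) and $\|d_{k-1}\|\geqslant\mu$, we get $\|F_k-F_{k-1}\|\leqslant(L_\mu+1)\|d_{k-1}\|$. Thus $\|d_k\|\leqslant\kappa\|F_k\|$ with $\kappa=(1+(L_\mu+1)^2)^{1/2}$. Now fix $\eta=\mu/(2\kappa)$ and $L=L_\eta$.

In both cases we have

$$\|F(x)-F(y)\|\leqslant L\|x-y\|+\eta,\qquad \|d_k\|\leqslant\kappa\|F_k\|,\qquad \eta\leqslant\|F_k\|/(2\kappa).$$

If $\alpha_k<1$, then $\alpha=\alpha_k/\rho$ violates (4), and so

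$$\begin{aligned}\|F_k\|^2&=(F(x_k+\alpha d_k)-F_k)^{\mathrm T}d_k-F(x_k+\alpha d_k)^{\mathrm T}d_k\\&\leqslant(L+\sigma)\alpha\|d_k\|^2+\eta\|d_k\|\\&\leqslant\big((L+\sigma)\alpha\kappa^2+\tfrac12\big)\|F_k\|^2.\end{aligned}$$

Hence $\alpha_k\geqslant a:=\min\{1,\rho/(2(L+\sigma)\kappa^2)\}$ for all $k$, and $a\|F_k\|\leqslant\|s_k\|\leqslant\kappa\|F_k\|$. It follows that

$$\sigma a\|F_k\|\leqslant\|v_k\|\leqslant2\|F_k\|+L\|s_k\|\leqslant(2+L\kappa)\|F_k\|.$$

The middle inequality also gives $\|v_k\|\leqslant(2/a+L)\|s_k\|$. Therefore

$$\lambda_k\geqslant\frac{\sigma\|s_k\|^2}{\|v_k\|^2}\geqslant\frac{\sigma}{(2/a+L)^2}=:\ell.\qquad\square$$

Let $\ell\in(0,1)$. We call $\{(x_k,z_k,\lambda_k)\}_{k\geqslant0}$ an *$\ell$-chain* if $x_0\in\Omega$ and, with $v_k=F(z_k)$ and $s_k=x_k-z_k$,

$$x_{k+1}=P_\Omega[x_k-\lambda_kv_k],\quad v_k^{\mathrm T}s_k=\lambda_k\|v_k\|^2,\quad \sigma\|s_k\|\leqslant\|v_k\|,\quad \ell\leqslant\lambda_k\leqslant1/\sigma. \tag{8}$$

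Under the hypotheses of Lemma 1, Algorithm 1 generates an $\ell$-chain.

The next lemma compares any two chains. Comparing discrete sequences on the time scale $\sum\lambda_i$ is an idea from nonlinear semigroup theory; see Kobayashi [15]. Here the errors are neither small nor summable, and the point is that the hyperplane step absorbs them.

**Lemma 2** *Let $F$ be monotone, and put $N=\lceil1/(\sigma\ell)\rceil$ and $M=64/(\sigma\ell)^3$. Any two $\ell$-chains, the second marked by primes, satisfy*

$$\sum_{i<k}\|v_i\|^2\leqslant M\Big(\|x_0-x_0'\|^2+\sum_{i<Nk}\|v_i'\|^2\Big),\qquad\forall\,k\geqslant1. \tag{9}$$

*Proof:* Define $\xi_i$ by $x_{i+1}=x_i-\lambda_i(v_i+\xi_i)$. The characterization of the projection gives

$$\xi_i^{\mathrm T}(y-x_{i+1})\leqslant0,\qquad\forall\,y\in\Omega. \tag{10}$$

With $y=x_i$, this yields $\xi_i^{\mathrm T}(v_i+\xi_i)\leqslant0$, and hence $\xi_i^{\mathrm T}v_i\leqslant0$.

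Put $t_i=\sum_{j<i}\lambda_j$. For $t=t_i+\tau$ with $0\leqslant\tau<\lambda_i$, define

$$X(t)=x_i-\tau(v_i+\xi_i),\qquad (v,z,\xi)(t)=(v_i,z_i,\xi_i),$$

$$\varphi(t)=\xi_i^{\mathrm T}(x_{i+1}-X(t))-v_i^{\mathrm T}(X(t)-z_i).$$

The curve $X$ is continuous, piecewise linear and contained in $\Omega$. By (8), $\|x_{i+1}-x_i\|\leqslant\lambda_i\|v_i\|\leqslant\|s_i\|$, so

$$\|X(t)-z(t)\|\leqslant2\|s_i\|\leqslant2\|v(t)\|/\sigma. \tag{11}$$

Using $v_i^{\mathrm T}s_i=\lambda_i\|v_i\|^2$, we obtain

$$\varphi(t)=-(\lambda_i-\tau)\xi_i^{\mathrm T}(v_i+\xi_i)-\lambda_i\|v_i\|^2+\tau v_i^{\mathrm T}(v_i+\xi_i).$$

This expression is affine in $\tau$. Its values at $\tau=0$ and $\tau=\lambda_i$ are $-\lambda_i(\|v_i\|^2+v_i^{\mathrm T}\xi_i+\|\xi_i\|^2)$ and $\lambda_iv_i^{\mathrm T}\xi_i$, and both are nonpositive. Consequently $\varphi\leqslant0$ and

$$\int_{t_i}^{t_{i+1}}\varphi\,dt=-\frac{\lambda_i^2}2\big(\|v_i\|^2+\|\xi_i\|^2\big)\leqslant-\frac\ell2\int_{t_i}^{t_{i+1}}\|v\|^2dt. \tag{12}$$

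Define $X',v',z',\xi',\varphi'$ in the same way from the second chain and its own times $t_i'$. Primes do not denote derivatives. Except at the break points,

$$\frac{d}{dt}\,\frac12\|X-X'\|^2=-(v-v')^{\mathrm T}(X-X')+\xi^{\mathrm T}(X'-X)+\xi'^{\mathrm T}(X-X').$$

By (2), the first term is at most $-(v-v')^{\mathrm T}\big((X-z)-(X'-z')\big)$. By (10), the second is at most $\xi_i^{\mathrm T}(x_{i+1}-X)$ when $t_i<t<t_{i+1}$, and the third is bounded symmetrically. Together with (11) and $\varphi'\leqslant0$, this gives

$$\begin{aligned}\frac{d}{dt}\,\frac12\|X-X'\|^2&\leqslant\varphi+\varphi'+v^{\mathrm T}(X'-z')+v'^{\mathrm T}(X-z)\\&\leqslant\varphi+\frac4\sigma\|v\|\,\|v'\|\\&\leqslant\varphi+\frac\ell4\|v\|^2+\frac{16}{\sigma^2\ell}\|v'\|^2.\end{aligned}$$

Integrating over $[0,t_k]$ and using (12), we get

$$\frac\ell4\int_0^{t_k}\|v\|^2dt\leqslant\frac12\|x_0-x_0'\|^2+\frac{16}{\sigma^2\ell}\int_0^{t_k}\|v'\|^2dt.$$

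The left integral is at least $\ell\sum_{i<k}\|v_i\|^2$. Since $t_k\leqslant k/\sigma\leqslant Nk\ell\leqslant t'_{Nk}$, the right integral is at most $\sigma^{-1}\sum_{i<Nk}\|v_i'\|^2$. As $2/\ell^2\leqslant M$, (9) follows. □

We now introduce a chain that depends only on $F$, $\Omega$ and its starting point. By Minty's theorem [16], for a continuous monotone $F$ on $\mathbb R^n$ the resolvent $J=(I+F)^{-1}$ is single-valued, everywhere defined and nonexpansive. The *reference sequence* from $y_0\in\Omega$ is

$$y_{i+1}=P_\Omega[Jy_i],\qquad g_i=F(Jy_i)=y_i-Jy_i. \tag{13}$$

This is the backward–backward iteration [17], and we use it only in the analysis. The triples $(y_i,Jy_i,1)$ form an $\ell$-chain for every $\ell\in(0,1)$, with $v_i=s_i=g_i$. We write

$$w_i=y_i-y_{i+1},\qquad m_i=Jy_i-y_{i+1},\qquad\text{so that}\quad g_i=w_i-m_i.$$

If $\Omega=\mathbb R^n$, then $m_i=0$.

**Lemma 3** *Let $F$ be continuous and monotone, let $u\in\Omega$, and put $\varepsilon=\|F(u)\|$. For all $i\geqslant0$,*

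$$\|w_i\|\leqslant\|F(y_0)\|,\qquad\|y_i-u\|\leqslant\|y_0-u\|+i\varepsilon. \tag{14}$$

*If $\Omega\neq\mathbb R^n$, then also*

$$r(u)\|m_i\|+\|m_i\|^2\leqslant w_i^{\mathrm T}(y_{i+1}-u)+\varepsilon\big(\|y_{i+1}-u\|+\|m_i\|\big). \tag{15}$$

*Proof:* For $y\in\Omega$, (2) gives $(F(y)-F(Jy))^{\mathrm T}(y-Jy)\geqslant0$. Since $F(Jy)=y-Jy$, we have $\|y-Jy\|\leqslant\|F(y)\|$. Thus the nonexpansive map $T=P_\Omega J$ satisfies $\|y-Ty\|\leqslant\|F(y)\|$ on $\Omega$. Now (14) follows from $\|w_{i+1}\|\leqslant\|w_i\|$ and $\|Ty_i-u\|\leqslant\|y_i-u\|+\|Tu-u\|$.

Next, $m_i^{\mathrm T}(y-y_{i+1})\leqslant0$ for every $y\in\Omega$. Applying this to $y=y_i$, and to the closed ball of radius $r(u)$ about $u$, gives

$$-g_i^{\mathrm T}m_i=\|m_i\|^2-w_i^{\mathrm T}m_i\geqslant\|m_i\|^2,\qquad m_i^{\mathrm T}(y_{i+1}-u)\geqslant r(u)\|m_i\|.$$

By (2),

$$g_i^{\mathrm T}(Jy_i-u)\geqslant F(u)^{\mathrm T}(Jy_i-u)\geqslant-\varepsilon(\|y_{i+1}-u\|+\|m_i\|).$$

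Substituting these three estimates into the identity

$$w_i^{\mathrm T}(y_{i+1}-u)=m_i^{\mathrm T}(y_{i+1}-u)+g_i^{\mathrm T}(Jy_i-u)-g_i^{\mathrm T}m_i$$

proves (15). □

**Lemma 4** *Let $F$ be continuous and monotone, and let Assumption A(ii) hold. Then every $\ell$-chain satisfies*

$$\liminf_{k\to\infty}A_k=0,\qquad\text{where } A_k=\frac1k\sum_{i<k}\|v_i\|^2.$$

*Proof:* By Lemma 2, every reference sequence satisfies

$$A_k\leqslant\frac Mk\Big(\|x_0-y_0\|^2+\sum_{i<Nk}\|g_i\|^2\Big). \tag{16}$$

If $S\neq\emptyset$, take $y_0\in S$. Then $g_i=0$ for all $i$, and $A_k\to0$. If $\Omega=\mathbb R^n$, then $\|g_i\|\leqslant\|F(y_0)\|$ by (14). Hence $\limsup_kA_k\leqslant MN\|F(y_0)\|^2$ for every $y_0$, and again $A_k\to0$.

Assume now that $S=\emptyset$ and $\Omega\neq\mathbb R^n$. Choose $u_j\in\Omega$ with $W(u_j)\|F(u_j)\|\to0$, and put

$$\varepsilon_j=\|F(u_j)\|,\qquad R_j=1+\|u_j\|,\qquad r_j=r(u_j).$$

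Since $W\geqslant1$, we have $\varepsilon_j\to0$, and we may assume $0<\varepsilon_j\leqslant1/2$. After passing to a subsequence, one of the two terms in the definition of $W$ attains the minimum for all $j$. Thus either

$$\gamma_j:=\frac{\varepsilon_jR_j}{\sqrt{1+r_j}}\to0\qquad\text{or}\qquad\frac{\varepsilon_jR_j^2}{(1+r_j)^2}\to0.$$

If the second alternative holds and $r_j<1$ along a subsequence, then the first holds along that subsequence. So it suffices to treat the following two cases.

*Case 1: $\gamma_j\to0$.* Take $y_0=u_j$ and $k_j=\lceil R_j\sqrt{1+r_j}/\varepsilon_j\rceil$. By (14), $\|w_i\|\leqslant\varepsilon_j$ and $\|y_{i+1}-u_j\|\leqslant(i+1)\varepsilon_j$. Use (15) with $u=u_j$, together with $\varepsilon_j\|m_i\|\leqslant(\varepsilon_j^2+\|m_i\|^2)/2$. For $i<Nk_j$ we obtain

$$r_j\|m_i\|+\tfrac12\|m_i\|^2\leqslant3(i+1)\varepsilon_j^2\leqslant3Nk_j\varepsilon_j^2\leqslant6N\gamma_j(1+r_j).$$

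The left side is at least $\frac12(1+r_j)\min\{\|m_i\|,\|m_i\|^2\}$. Once $12N\gamma_j<1$, it follows that $\|m_i\|<1$ and $\|m_i\|^2\leqslant12N\gamma_j$. Hence $\|g_i\|^2\leqslant2\varepsilon_j^2+24N\gamma_j$.

Also $\|x_0-u_j\|\leqslant(1+\|x_0\|)R_j$ and $R_j^2/k_j\leqslant\gamma_j$. Therefore (16) gives

$$A_{k_j}\leqslant M\big((1+\|x_0\|)^2\gamma_j+2N\varepsilon_j^2+24N^2\gamma_j\big)\to0.$$

Since $k_j\to\infty$, the claim follows in this case.

*Case 2: $r_j\geqslant1$ and $\varepsilon_jR_j^2/r_j^2\to0$.* Fix any $y_0\in\Omega$, independent of $j$. Put $V=\|F(y_0)\|$, $K=1+\|y_0\|+2N$ and $k_j=\lceil R_j/\varepsilon_j\rceil$. Since $k_j\varepsilon_j\leqslant2R_j$, (14) gives $\|y_i-u_j\|\leqslant KR_j$ for $i\leqslant Nk_j$. As $\varepsilon_j\leqslant r_j/2$, (15) gives

$$\frac{r_j}2\|m_i\|\leqslant w_i^{\mathrm T}(y_{i+1}-u_j)+\varepsilon_jKR_j,\qquad i<Nk_j. \tag{17}$$

We use (17) in two ways. First, $\|w_i\|\leqslant V$, so

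$$\max_{i<Nk_j}\|m_i\|\leqslant2(V+1)KR_j/r_j.$$

Second, $2w_i^{\mathrm T}(y_{i+1}-u_j)\leqslant\|y_i-u_j\|^2-\|y_{i+1}-u_j\|^2$, so summing (17) gives

$$\sum_{i<Nk_j}\|m_i\|\leqslant\frac{K^2R_j^2+4NKR_j^2}{r_j}\leqslant\frac{3K^2R_j^2}{r_j}.$$

Multiplying these two bounds and using $k_j\geqslant R_j/\varepsilon_j$, we find

$$\frac1{k_j}\sum_{i<Nk_j}\|m_i\|^2\leqslant6(V+1)K^3\,\frac{\varepsilon_jR_j^2}{r_j^2}\to0.$$

Since $\|g_i\|^2\leqslant2V^2+2\|m_i\|^2$ and $k_j\to\infty$, (16) yields $\liminf_kA_k\leqslant2MNV^2$. The point $y_0\in\Omega$ was arbitrary and $\inf_\Omega\|F\|=0$, so $\liminf_kA_k=0$. □

**Theorem 1** *Under Assumption A, the sequence generated by Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|F_k\|=0. \tag{18}$$

*In particular, if $\Omega=\mathbb R^n$ and Assumption A(i) holds, then (18) holds if and only if $\inf\|F\|=0$.*

*Proof:* Suppose that (18) fails. No $F_k$ vanishes, so $\mu=\inf_k\|F_k\|>0$. By Lemma 1, the algorithm generates an $\ell$-chain with $\|v_k\|\geqslant\mu/b$ for all $k$. This contradicts Lemma 4.

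For the last assertion, $W\equiv1$ when $\Omega=\mathbb R^n$, and (18) clearly implies $\inf\|F\|=0$. □

For Lipschitz mappings, the comparison works in both directions and Assumption A(ii) is not needed. Put

$$E_k=\sum_{i<k}\|F_i\|^2,\qquad G_k=\sum_{i<k}\|g_i\|^2.$$

**Theorem 2** *Let $F$ be monotone and Lipschitz continuous on $\mathbb R^n$ with constant $L$, and let $\Omega$ be any nonempty closed convex set. There are a constant $C$ and an integer $N$, depending only on $L$, $\rho$ and $\sigma$, such that for all $x_0,y_0\in\Omega$ and $k\geqslant1$,*

$$E_k\leqslant C\big(\|x_0-y_0\|^2+G_{Nk}\big),\qquad G_k\leqslant C\big(\|x_0-y_0\|^2+E_{Nk}\big). \tag{19}$$

*Consequently, $E_k/k\to0$ if and only if $G_k/k\to0$, and $\liminf_kE_k/k=0$ if and only if $\liminf_kG_k/k=0$. Neither property depends on $x_0$, $y_0$, $\rho$ or $\sigma$.*

*Proof:* By Lemma 1, the algorithm generates an $\ell$-chain. Apply Lemma 2 to this chain and the reference sequence, in both orders. By (7), we obtain (19) with $C=b^2M$.

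The first equivalence follows by dividing by $k$. For the second, suppose that $G_{k_j}/k_j\to0$ with $k_j\to\infty$. Apply the first inequality with $k=\lfloor k_j/N\rfloor$, and use that $G_k$ is nondecreasing. The converse is symmetric.

Finally, $G_k$ does not involve $x_0$, $\rho$ or $\sigma$, and $E_k$ does not involve $y_0$. □

**Corollary 1** *Let $F$ be monotone and Lipschitz continuous on $\mathbb R^n$.*

1. *If $S\neq\emptyset$, then $\sum_{k\geqslant0}\|F_k\|^2\leqslant C\operatorname{dist}(x_0,S)^2$.*
2. *If Assumption A(ii) holds, then $\liminf_kE_k/k=0$.*
3. *If $\Omega=\mathbb R^n$ or (c) holds, then*

$$\frac{E_k}k\leqslant C'\inf_{u\in\Omega}\Big\{\frac{\|x_0-u\|^2}k+\|F(u)\|^2\Big\}, \tag{20}$$

*where $C'$ depends only on $L,\rho,\sigma$ and, under (c), on $c$. In particular, $E_k/k\to0$ under (c) or (d).*

*Proof:* For part 1, take $y_0\in S$ in (19). Part 2 follows from Lemmas 1 and 4.

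For part 3, take $y_0=u$. If $\Omega=\mathbb R^n$, then $\|g_i\|\leqslant\|F(u)\|$ by (14). Otherwise, apply (15) at the points $u_j$ of (c), divide by $\|u_j\|$, and let $j\to\infty$ with $i$ fixed. This gives $c\|m_i\|\leqslant\|w_i\|$, so $\|g_i\|\leqslant(1+1/c)\|F(u)\|$. In both cases (19) gives (20). □

Part 1 is the familiar estimate for solvable problems, and corresponds to a constant reference sequence.

**Remark 3** If $S\neq\emptyset$, then Theorem 1 needs only continuity and monotonicity, as in [8] for a different direction. Indeed, for $x^*\in S$, (2) and Step 4 give $\|x_{k+1}-x^*\|\leqslant\|x_k-x^*\|$. If $\inf_k\|F_k\|>0$, then $\{d_k\}$ is bounded by (5). All trial points therefore lie in one closed ball, on which $F$ is uniformly continuous, and the proof of Lemma 1 applies there.

**Remark 4** Formula (3) enters the proofs only through Lemma 1. With other constants, that lemma holds for any directions satisfying $F_k^{\mathrm T}d_k\leqslant-c_1\|F_k\|^2$ and $\|d_k\|\leqslant c_2\|F_k\|$ with fixed $c_1,c_2>0$. Theorems 1 and 2 therefore hold for all such directions.

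Theorem 1 also covers a starting point $x_0\notin\Omega$ with $F_0\neq0$, which [1] permits. In that case $x_k\in\Omega$ for $k\geqslant1$, and the same proof applies to the indices $k\geqslant2$.

## EXAMPLES

This section gives one unsolvable problem covered by the theorems and two problems that test their hypotheses. For $\nu<1$, let $h_\nu$ be a convex function on $\mathbb R$ with derivative

$$h_\nu'(t)=-\max\{t,1\}^{\nu-1}.$$

This derivative is negative, bounded and Lipschitz continuous.

**Problem 1** Let $0\leqslant\nu<1$, $\Omega=\mathbb R^n_+$ and $e=(1,\dots,1)^{\mathrm T}$. Let $B$ be a skew-symmetric matrix with $Be=0$. For $x=(\zeta_1,\dots,\zeta_n)^{\mathrm T}$, put

$$F(x)=Bx+(h_\nu'(\zeta_1),\dots,h_\nu'(\zeta_n))^{\mathrm T}.$$

This mapping is monotone and Lipschitz continuous. It has no zero, because $e^{\mathrm T}F(x)<0$ for all $x$. For $t\geqslant1$ we have $r(te)=t$ and $\|F(te)\|=\sqrt n\,t^{\nu-1}$, so (c) holds. Taking $u=k^{1/(4-2\nu)}e$ in (20) gives

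$$E_k/k=O\big(k^{-(1-\nu)/(2-\nu)}\big).$$

The other two problems come from the following construction, in which $x=(\zeta_1,\zeta_2,\zeta_3)^{\mathrm T}$.

**Lemma 5** *Let $h:\mathbb R\to\mathbb R$ and $\delta:\mathbb R^3\to(0,\infty)$ be convex and continuously differentiable, with $\delta$ depending only on $\zeta_1+\zeta_2$. Put*

$$p(x)=\zeta_3+h\Big(\frac{\zeta_1+\zeta_2}2\Big),\qquad q(x)=\frac{h(\zeta_1)+h(\zeta_2)}2,$$

$$f(x)=\max_{0\leqslant\omega\leqslant1}\{\omega p(x)+(1-\omega)q(x)+\omega(1-\omega)\delta(x)\}.$$

*Then $F=\nabla f$ is continuous and monotone, and $F=\nabla q$ wherever $q-p\geqslant\delta$. If $\Omega=\mathbb R^3_+$ and the first two coordinates of $x_0\in\Omega$ are equal, then Algorithm 1 gives $\|F_k\|\geqslant1/2$ for all $k$.*

*Proof:* The function $f$ is a maximum of convex functions, so it is convex. The maximizer is unique and equals

$$\omega(x)=P_{[0,1]}\Big[\frac12+\frac{p(x)-q(x)}{2\delta(x)}\Big].$$

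By Danskin's theorem [18], a maximum over a compact parameter set, with jointly continuous values and gradients and a unique maximizer, has the gradient of the maximizing function. Thus

$$F=\omega\nabla p+(1-\omega)\nabla q+\omega(1-\omega)\nabla\delta. \tag{21}$$

This mapping is continuous, and $\omega=0$ wherever $q-p\geqslant\delta$.

Both $F$ and $P_\Omega$ map the plane $H=\{x\mid\zeta_1=\zeta_2\}$ into itself. By induction, $d_k$, $z_k$ and $x_k$ lie in $H$. On $H\cap\Omega$ we have $p-q=\zeta_3\geqslant0$, so the third component of $F$, which equals $\omega$, is at least $1/2$. □

The same argument applies to any method that builds its points from $x_0$ by linear combinations, evaluations of $F$ and projections onto $\Omega$. The failures below are therefore not specific to (3).

**Problem 2** Let $0\leqslant\nu<1$ and $h=h_\nu$. Direct calculation and strict convexity on $[1,\infty)$ give a constant $b_\nu>0$ with

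$$\tfrac12(h(t)+h(3t))-h(2t)=b_\nu t^\nu,\qquad t\geqslant1.$$

Take $\delta\equiv b_\nu/2$ in Lemma 5. The factors $\omega$, $\nabla p$ and $\nabla q$ in (21) are bounded and Lipschitz continuous, so $F$ is Lipschitz continuous.

At $u_t=(t,3t,b_\nu t^\nu/2)^{\mathrm T}$ with $t\geqslant1$, we have $q-p=b_\nu t^\nu/2\geqslant\delta$. Hence

$$\|F(u_t)\|=\|\nabla q(u_t)\|\leqslant t^{\nu-1},\qquad r(u_t)=b_\nu t^\nu/2\quad\text{for large }t.$$

Thus $\inf_\Omega\|F\|=0$, and even

$$\frac{1+\|u_t\|}{1+r(u_t)}\,\|F(u_t)\|=O(1)\qquad(t\to\infty).$$

Nevertheless, (18) fails for the starting points of Lemma 5. By Theorem 2, $\liminf_kE_k/k>0$ for every starting point in $\Omega$.

For $\nu=0$, the distance $r(u_t)$ is bounded and so is $W(u_t)\|F(u_t)\|$. Hence Theorem 1 becomes false if $W$ is replaced by a weight that is $o(\|u\|)$ at bounded distance from the boundary. For $0<\nu<1$, the example shows that $r(u_j)\geqslant c\|u_j\|$ in (c) cannot be weakened to $r(u_j)\geqslant c\|u_j\|^\nu$.

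**Problem 3** Let $h(t)=1/t$ for $t\geqslant1$ and $h(t)=2-t$ for $t\leqslant1$. Take $\delta(x)=\frac14h((\zeta_1+\zeta_2)/2)$ in Lemma 5. By (21), $F$ is locally Lipschitz continuous.

At $u_t=(t,3t,0)^{\mathrm T}$ with $t\geqslant1$, we have $q-p=1/(6t)\geqslant1/(8t)=\delta$. Therefore $\|F(u_t)\|\leqslant t^{-2}$, and (b) holds. Again (18) fails for the starting points of Lemma 5. In contrast with the solvable case of Remark 3, uniform continuity in Theorem 1 cannot be replaced by local Lipschitz continuity.

## CONCLUSION

For monotone, uniformly continuous mappings, the convergence theorem of [1] remains true when solvability is replaced by $\inf_\Omega W\|F\|=0$. For monotone Lipschitz mappings and any closed convex set, the residual tends to zero in mean square exactly when the residual of the reference sequence (13) does.

Two questions remain open. First, the order of $W$ is optimal when $r(u)$ is bounded or proportional to $\|u\|$, but between these regimes there is a gap between $W$ and the lower bound $(1+\|u\|)/(1+r(u))$ from Problem 2. Second, when $S=\emptyset$ we have proved convergence along a subsequence or in mean square, and we do not know whether the whole sequence $\|F_k\|$ tends to zero under (c) or (d).
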